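# A Two-Sided Consistency Theorem for the Truncated Randomized SVD with Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized singular value decomposition builds a subspace from a sketch and then extracts $k$ singular vectors from it. Chen, Huang and Wang (2020) proved a consistency property of the first stage. We study the left singular subspace that the algorithm returns. Consider any matrix with $\sigma_k>\sigma_{k+1}$, a Gaussian test matrix with $\ell\ge\max(k,64)$ columns, and $q$ power iterations. We show that the mean squared error lies between $c\,\mathcal R(4\ell)$ and $C\,\mathcal R(\ell/2)$, where $\mathcal R$ is an explicit function of the singular values and $c,C$ depend only on $q$. This determines, up to a factor depending only on $q$, the smallest such $\ell$ that achieves a given sufficiently small error. We also show that, after truncation, the mean projector can have the wrong leading eigenspace.

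## 1. Introduction

Dimension reduction often requires only the leading singular subspace of a data matrix. Let a real $m\times n$ matrix have the singular value decomposition (SVD)
$$A=U\Sigma V^\top,\qquad \sigma_1\ge\sigma_2\ge\cdots\ge0, \tag{1}$$
and let $U_k$ consist of the first $k$ columns of $U$. For large matrices, $U_k$ is commonly approximated by the randomized SVD (rSVD) of Rokhlin et al. (2009) and Halko et al. (2011).

**Algorithm 1 (rSVD, left singular vectors).** *Input:* $A$, a rank $k$, a sketch size $\ell\ge k$ and an integer $q\ge0$.

1. Draw an $n\times\ell$ matrix $\Omega$ with i.i.d. standard Gaussian entries.
2. Form $Y=(AA^\top)^qA\Omega$.
3. Find an orthonormal basis $Q$ of the range of $Y$.
4. Find the $k$ leading left singular vectors $\widehat W_k$ of $Q^\top A$.
5. Return $\widehat U_k=Q\widehat W_k$.

Chen, Huang and Wang (2020) proved that $E(QQ^\top)=U\Lambda U^\top$, with $\Lambda$ diagonal and ordered like the singular values. This justifies Steps 1–3 statistically. Steps 4 and 5 must still select $k$ of the $\ell$ directions, and close singular values can be confused there even when $Q$ is very accurate. We measure the error of the output by
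$$L=\|\sin\Theta(U_k,\widehat U_k)\|_F^2=\tfrac12\|\widehat U_k\widehat U_k^\top-U_kU_k^\top\|_F^2. \tag{2}$$

The angles between $U_k$ and the untruncated range of $Q$ are well studied (Saibaba, 2019; Dong et al., 2024; Wang and Townsend, 2026), and Epperly and Webber (2026) give sharp worst-case bounds for the approximation error. For $\widehat U_k$, Saibaba (2019) gives upper bounds involving the inverse gap, and Nakatsukasa (2020) gives deterministic bounds in terms of residuals. Signal-plus-noise models are treated by Zhang and Tang (2022) and Romanov (2023). We are not aware of a two-sided estimate of $EL$ for general spectra.

Theorem 2.1 below gives such an estimate. One of its terms measures the directions that the sketch misses, and the other measures the directions that truncation confuses.

The form of the second term, and the Cramér–Rao strategy for bounding it from below, follow Wahl (2021). His lower bound for principal component analysis is a maximum flow, whose dual is a minimum of the type in (4). Our upper bound uses the invariance method for resolvents of randomly rotated matrices (Pastur and Vasilchuk, 2000; Kargin, 2015).

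## 2. Main theorem

For $s>0$ and $i\le k$, define
$$\gamma(s)=\frac1s\sum_{j>s}\sigma_j^{4q+2},\qquad \varepsilon_i(s)=\min\Big\{1,\frac{\gamma(s)}{\sigma_i^{4q+2}}\Big\}. \tag{3}$$
Let $\mathcal J=\{j:\sigma_k/2\le\sigma_j\le2\sigma_k\}$, and put
$$\Psi(\tau)=\min_{I\subset\mathcal J}\Bigg\{|I|+\tau\sum_{\substack{i,j\in\mathcal J\setminus I\\ i\le k<j}}\frac{\sigma_k^4}{(\sigma_i^2-\sigma_j^2)^2}\Bigg\}, \tag{4}$$
$$\mathcal R(s)=\sum_{i\le k}\varepsilon_i(s)+\Psi\big(\varepsilon_k(s)^2/s\big). \tag{5}$$
In (4), each direction in $I$ is given up at unit cost, and each remaining pair is charged its inverse squared gap. The function $\Psi$ is nondecreasing and concave with $\Psi(0)=0$. Hence $\Psi(K\tau)\le K\Psi(\tau)$ for $K\ge1$.

**Theorem 2.1.** *For every $q\ge0$ there are constants $c,C>0$ with the following property. For every real matrix $A$ with $\sigma_k>\sigma_{k+1}$ and every $\ell\ge\max(k,64)$, the output of Algorithm 1 satisfies*
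$$c\,\mathcal R(4\ell)\le EL\le C\,\mathcal R(\ell/2). \tag{6}$$

**Proof.** The constants $c,C$, and those implicit in $\lesssim$, depend only on $q$ and may change from line to line.

We work in the coordinates given by $U$ and discard zero singular values, so that $m$ is the rank of $A$. If $m\le\ell$, both $EL$ and $\mathcal R(4\ell)$ vanish. Assume $m>\ell$, rescale so that $\sigma_k=1$, and write
$$\nu=2q+1,\quad \mu_j=\sigma_j^2,\quad w_j=\mu_j^\nu,\quad M=\operatorname{diag}(\mu_j),\quad D=\operatorname{diag}(w_j).$$
Then $Y=D^{1/2}Z$, where $Z$ is an $m\times\ell$ standard Gaussian matrix. Denote the rows of $Z$ and $Y$ by $z_j^\top$ and $y_j^\top$, and the coordinate vectors by $e_j$. Put $P=QQ^\top$, $P^\perp=I-P$, $\Pi=U_kU_k^\top$ and $\widehat\Pi=\widehat U_k\widehat U_k^\top$.

The algorithm returns the first $k$ of the orthonormal Ritz vectors $u_1,\dots,u_\ell$ of $M$ on the range of $Y$. They satisfy
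$$PMu_a=\theta_au_a,\qquad \theta_1\ge\cdots\ge\theta_\ell,\qquad \theta_a\le\mu_a. \tag{7}$$

We use two standard facts. First, let $G$ be an $a\times b$ standard Gaussian matrix. Then
$$\big(E\|B_1GB_2\|^{16}\big)^{1/16}\lesssim\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|,\qquad E\|G^+\|^{16}\lesssim b^{-8}. \tag{8}$$
The first bound holds for all fixed $B_1,B_2$. The second holds for $b\ge64$ and $2\le a\le3b/4$. Both follow from Halko et al. (2011, Propositions 10.1, 10.3 and 10.4).

Second, for Haar measure on $SO(r)$, $r\ge3$, with the Frobenius metric, every smooth $f$ satisfies
$$\operatorname{Var}f\le\frac CrE|\nabla f|^2,\qquad Ee^{f-Ef}\le e^{C\|\nabla f\|_\infty^2/r}. \tag{9}$$
These follow from the logarithmic Sobolev inequality (Meckes, 2019, Chapter 5).

We also need a consequence of (8). If $v_j\ge0$, $T=\sum_jv_j>0$ and $\max_jv_j\le T/(2\ell)$, then
$$E\Big\|\Big(\sum_jv_jz_jz_j^\top\Big)^{-1}\Big\|^8\lesssim T^{-8}. \tag{10}$$
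Indeed, the left side is convex in $v$, and $v$ is a convex combination of vectors with $2\ell$ entries equal to $T/(2\ell)$ and the others zero. For those vectors, (8) applies.

Parts (a) and (b) prove the lower bound, and parts (c)–(f) prove the upper bound.

**(a)** *The first term of $\mathcal R(4\ell)$ is a lower bound.*

Write $\gamma=\gamma(4\ell)$. We may assume $\gamma>0$. Let $B=\sum_{l>2\ell}y_ly_l^\top$. Applying (10) to the weights $\min(w_l,w_{4\ell})$, $l>2\ell$, gives $E\|B^{-1}\|^8\lesssim(\ell\gamma)^{-8}$.

For $i\le k$, let $B_{(-i)}=\sum_{l\ne i}y_ly_l^\top\succeq B$. The Sherman–Morrison formula, as used by Chen, Huang and Wang (2020), and Jensen's inequality give
$$E(1-P_{ii})=E\frac1{1+y_i^\top B_{(-i)}^{-1}y_i}\ge\frac1{1+w_iE\operatorname{tr}B_{(-i)}^{-1}}\gtrsim\varepsilon_i(4\ell). \tag{11}$$
Since $L\ge\sum_{i\le k}(1-P_{ii})$, the claim follows.

Let $k_0=|\mathcal J\cap[1,k]|$. We always have $\Psi\le k_0$, and (11) gives $EL\gtrsim k_0\min(1,\gamma)$. Thus the lower bound in (6) holds if $\gamma\ge1$.

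It also holds if $\mu_{2\ell+1}\ge1/4$. In that case $B_{(-i)}$ contains $2\ell$ terms of weight at least $4^{-\nu}$. Hence $E\operatorname{tr}B_{(-i)}^{-1}\lesssim1$ by (10), and $EL\gtrsim k_0$.

**(b)** *The second term of $\mathcal R(4\ell)$ is a lower bound.*

We may now assume $\gamma<1$ and $\mu_{2\ell+1}<1/4$, so that $\mathcal J\subset[1,2\ell]$. We will integrate by parts along a vector field that approximately rotates the output and leaves $\theta_k$ fixed. For $\theta\in[1/2,1]$, define
$$G_\theta=\Big(\sum_{l>2\ell}(\theta-\mu_l)y_ly_l^\top\Big)^{-1}.$$
Then
$$0\preceq G_\theta\preceq4B^{-1},\qquad 0\preceq-\partial_\theta G_\theta=G_\theta BG_\theta\preceq16B^{-1}. \tag{12}$$

Almost surely, all Ritz values in $[1/2,\infty)$ are simple. Indeed, a fixed $\theta\ge1/2$ is almost surely not a Ritz value, because $\det Y^\top(\theta I-M)Y$ is a nonzero polynomial in $Z$. On the set where $Z$ has full rank and $\theta\notin\{\mu_l\}$, the map $(Z,\theta)\mapsto Y^\top(\theta I-M)Y$ is a submersion into the symmetric matrices. Symmetric matrices of corank at least two have codimension three, so the corresponding matrices $Z$ form a null set.

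Let $\theta_*=\max(\theta_k,1/2)$, and let $\widetilde\Pi$ project onto the Ritz vectors with $\theta_a\ge\theta_*$. It is obtained from $\widehat\Pi$ by omitting the vectors with $\theta_a<1/2$. Each omitted vector has $|\Pi u_a|^2<1/2$, so there are at most $2L$ of them. Consequently,
$$\|\widetilde\Pi-\Pi\|_F^2\le8L. \tag{13}$$

Fix $i\le k<j$ in $\mathcal J$, and put $\delta=\mu_i-\mu_j$. Let $\xi_\theta$ be the vector $YG_\theta y_j$ with its first $2\ell$ coordinates replaced by zero. Define
$$X=e_je_i^\top-e_ie_j^\top,\qquad \Xi_\theta=X-\delta\,\xi_\theta e_i^\top.$$
Since $Y^\top(\theta I-M)\xi_\theta=y_j$, we have
$$Y^\top\big[(\theta I-M)\Xi_\theta+\Xi_\theta^\top(\theta I-M)\big]Y=0. \tag{14}$$
By (12), both $|\xi_\theta|^2$ and $|\partial_\theta\xi_\theta|^2$ are at most $256\,y_j^\top B^{-1}y_j$. The expectation of this bound is at most $C/\gamma$.

Let $\mathcal V_\theta$ be the vector field on the matrices $Z$ determined by
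$$\dot Y=\Xi_\theta Y+\delta\,YG_\theta y_jy_i^\top,$$
and let $\mathcal V=\mathcal V_{\theta_*}$. The second summand does not move the range of $Y$, and it cancels the motion of the rows $l>2\ell$.

Under any motion $\dot Y=\Xi Y$, a simple Ritz value has derivative $2u_a^\top(M-\theta_aI)\Xi u_a$. Thus (14) gives $\mathcal V\theta_*=0$ almost everywhere.

*The derivative of the projector.* Choose a smooth $f_1:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $t\ge1$, put $f(x)=f_1(tx)$ and
$$F=\sum_af(x_a)u_au_a^\top,\qquad x_a=\theta_a-\theta_*.$$
Take $Q=[u_1,\dots,u_\ell]$, $\Xi=\Xi_{\theta_*}$ and $S_0=Q^\top(\Xi+\Xi^\top)Q$. An orthonormal basis of the moving subspace has derivative $\Xi Q-QS_0/2$. By (14), the compression of $M-\theta_*I$ in this basis has derivative with entries $-(x_a+x_b)(S_0)_{ab}/2$. Therefore
$$\mathcal VF=\Xi F+F\Xi^\top-Q(\varrho\circ S_0)Q^\top,$$
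where $\circ$ is the entrywise product and $\varrho_{ab}$ is the divided difference of $xf(x)$ at $x_a,x_b$.

These divided differences are bounded uniformly in $t$, and $\|S_0\|_F\le2\delta|\xi_{\theta_*}|$. Hence
$$|\mathcal VF_{ij}-(F_{ii}-F_{jj})|\le C\delta|\xi_{\theta_*}|. \tag{15}$$

*The divergence.* Write $\mathcal D(\mathcal V)=\langle Z,\mathcal V\rangle-\operatorname{div}\mathcal V$. For fixed $\theta$, the field $\mathcal V_\theta$ is the sum of $D^{-1/2}XD^{1/2}Z$ and the field
$$\dot z_l=\delta\sqrt{w_iw_j}\,(z_l^\top G_\theta z_j)z_i,\qquad l\le2\ell.$$
Direct differentiation gives
$$\mathcal D(\mathcal V_\theta)=\frac{w_i-w_j}{\sqrt{w_iw_j}}z_i^\top z_j+\delta\sqrt{w_iw_j}\,h(G_\theta),$$
where, with $N_0=\sum_{l\le2\ell,\ l\ne i,j}z_lz_l^\top-(3\ell+1)I$,
$$h(G)=z_i^\top N_0Gz_j+|z_i|^2z_i^\top Gz_j+(z_i^\top z_j)(z_j^\top Gz_j).$$

For a fixed symmetric $G$, each of these three terms has $L^2$ norm at most $C\ell\|G\|_F$. Also,
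$$|h(G_{\theta_*})|\le|h(G_1)|+\int_{1/2}^1|h(\partial_\theta G_\theta)|\,d\theta.$$
Conditioning on the rows $l>2\ell$ and using (12), we get $E\,h(G_{\theta_*})^2\lesssim\ell^2E\|B^{-1}\|_F^2\lesssim\ell/\gamma^2$.

The dependence of $\theta_*$ on $Z$ adds the term $\langle\partial_\theta\mathcal V_\theta,\nabla\theta_*\rangle$ to $\operatorname{div}\mathcal V$. This term vanishes when $\theta_k<1/2$. Otherwise it equals $2u_k^\top(M-\theta_kI)(\partial_\theta\Xi_\theta)u_k$, which is at most $2\delta|\partial_\theta\xi_\theta|$ in absolute value. Altogether,
$$E\,\mathcal D(\mathcal V)^2\lesssim\delta^2\ell/\gamma^2. \tag{16}$$

*Integration by parts.* Given the rows $l>2\ell$, both $F$ and $\mathcal V$ are locally Lipschitz, and $F$ is bounded. Moreover, $\mathcal V$, $\mathcal VF_{ij}$ and $\mathcal D(\mathcal V)$ grow at most polynomially. Thus $E(\mathcal VF_{ij})=E(F_{ij}\mathcal D(\mathcal V))$.

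As $t\to\infty$, $F$ tends to $\widetilde\Pi$. By (15) and (16),
$$E(\widetilde\Pi_{ii}-\widetilde\Pi_{jj})\le\frac{C\delta}{\sqrt\gamma}+\frac{C\delta\sqrt\ell}{\gamma}\big(E\widetilde\Pi_{ij}^2\big)^{1/2}.$$

Let $I=\{l\in\mathcal J:|E\widetilde\Pi_{ll}-\Pi_{ll}|>1/4\}$. By (13), $|I|\le128\,EL$. For $i,j\notin I$, the left side of the last display is at least $1/2$, and so
$$\frac{\gamma^2}{\ell(\mu_i-\mu_j)^2}\lesssim\frac\gamma\ell+E\widetilde\Pi_{ij}^2.$$
There are at most $2\ell k_0$ such pairs. Summing over them and using (13) and part (a), we obtain $\Psi(\gamma^2/\ell)\lesssim k_0\gamma+EL\lesssim EL$. This proves the lower bound.

**(c)** *For the upper bound, we first treat the directions separated from $\sigma_k$.*

Let $r=\lfloor3\ell/4\rfloor$. Let $Z_1$ consist of the first $r$ rows of $Z$, and $Y_2$ of the last $m-r$ rows of $Y$. Define
$$\Gamma=w_{r+1}+\|Y_2Z_1^+\|^2,\qquad \omega=\min\big\{w_r^{-1},\ \|Z_1\|^2\|(Y_2^\top Y_2)^{-1}\|\big\},\qquad \beta=\Gamma(1+\sqrt{\Gamma\omega}),$$
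where the inverse of a singular matrix has infinite norm.

Put $T=\sum_{j>r}w_j$ and $\gamma_0=w_{r+1}+T/\ell$. Then $\gamma_0\lesssim\gamma(\ell/2)$, and (8) gives $E\Gamma^8\lesssim\gamma_0^8$. We also have $E\omega^2\lesssim\gamma_0^{-2}$. This follows from $\omega\le1/w_r$ if $T<2\ell w_{r+1}$, and from (10) otherwise. Hence
$$E\Gamma^2\le E\beta^2\lesssim\gamma(\ell/2)^2. \tag{17}$$

For $x\in\mathbb R^r$, padded with zeros, the vector $YZ_1^+x$ differs from $D^{1/2}x$ by a vector of length $|Y_2Z_1^+x|$. Splitting $D$ after its first $r$ entries therefore gives
$$P^\perp DP^\perp\preceq\Gamma P^\perp,\qquad\text{and in particular}\quad |P^\perp e_i|^2\le\Gamma/w_i. \tag{18}$$

Now replace $Z_1$ by $OZ_1$, where $O$ is an independent Haar matrix in $SO(r)$. This preserves the law of $Z$ and the values of $\Gamma,\omega,\beta$. We fix $Z$, and until the end of the proof $E$ denotes expectation over $O$ alone. By (17) and concavity, it suffices to show that
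$$EL\lesssim\sum_{i\le k}\min(1,\beta/w_i)+\Psi\big(\min(1,\beta^2)/\ell\big). \tag{19}$$

Set $\alpha=1/(100\nu)$. Let $\widehat\Pi_\theta$ project onto the Ritz vectors with $\theta_a>\theta$. If $0<\theta\le2$ and $\mu_i\ge\theta+\alpha/4$, then
$$|(I-\widehat\Pi_\theta)e_i|^2\lesssim\min(1,\Gamma/w_i). \tag{20}$$
To see this, assume $\Gamma\le w_i$ and let $v=P^\perp e_i$. By (18) and Jensen's inequality, $v^\top Mv\le\Gamma^{1/\nu}|v|^2\le\mu_i|v|^2$. By (7), $(\mu_i-\theta_a)e_i^\top u_a=v^\top Mu_a$. The vectors $M^{1/2}u_a$ are orthogonal with squared lengths $\theta_a$, so
$$\sum_{\theta_a\le\theta}(e_i^\top u_a)^2\le\frac{\theta\mu_i}{(\mu_i-\theta)^2}|v|^2\lesssim|v|^2.$$
Together with (18), this proves (20).

The ranges of $\widehat\Pi$ and $\widehat\Pi_\theta$ are nested, so
$$L\le\|(I-\widehat\Pi_\theta)\Pi\|_F^2+(\operatorname{rank}\widehat\Pi_\theta-k)_+. \tag{21}$$
Let $\mathcal N=\{j:|\mu_j-1|\le\alpha\}$ and $k_1=|\mathcal N\cap[1,k]|$. On $\mathcal N$ we have $|w_j-1|\le0.011$. Taking $\theta=1$ in (20) and (21) gives
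$$L\le k_1+C\sum_{i\le k}\min(1,\beta/w_i). \tag{22}$$

This proves (19) when $\beta$ exceeds any fixed constant $\beta_0>0$. Below we choose a large constant $K$ and then a small $\beta_0$, both depending only on $q$. The constants $C$ in (d)–(f) do not depend on these two choices. Assume from now on that $\beta\le\beta_0$. Since $w_{r+1}\le\beta$, we have $\mathcal N\subset[1,r]$.

**(d)** *We reduce the problem to a symmetric matrix indexed by $\mathcal N$.*

Let $|\theta-1|\le3\alpha/4$. Let $R$ be diagonal, with entries $(\theta-\mu_l)^{-1}$ for $l\notin\mathcal N$ and zero on $\mathcal N$. Then $\|R\|\le4/\alpha$.

By (18), a unit vector $v$ in the range of $P^\perp$ has squared mass at most $2\beta$ on $\{l:\mu_l\ge1-\alpha\}$. On the other coordinates, $R_{ll}\ge1/\theta$. Hence $v^\top Rv\ge1/2$ for small $\beta_0$. Define
$$\Phi=(P^\perp RP^\perp)^+,\qquad S=D^{1/2}\Phi D^{1/2},\qquad H=(M-\theta I-\Phi)_{\mathcal N\mathcal N}.$$
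Then $0\preceq\Phi\preceq2P^\perp$ and $\|S\|\le2\Gamma$.

For $x$ supported on $\mathcal N$, let $\widehat x=x-R\Phi x$. This vector lies in the range of $Y$ and agrees with $x$ on $\mathcal N$. It satisfies $(M-\theta I)\widehat x=Hx+\Phi x$. Therefore
$$u^\top(M-\theta I)\widehat x=u^\top Hx\quad\text{for }u\in\operatorname{range}Y,\qquad |\widehat x-x|^2\lesssim\Gamma|x|^2. \tag{23}$$

Let $\Pi_H$ project onto the eigenvectors of $H$ with positive eigenvalues. Let $\Pi_1$ be the coordinate projector onto $\mathcal N\cap[1,k]$. If $Hx=\lambda x$ with $\lambda>0$, and $\theta_a\le\theta$, then (23) gives
$$(\lambda+\theta-\theta_a)u_a^\top x=(\theta_a-\theta)u_a^\top(\widehat x-x).$$
Also $P^\perp x=P^\perp(x-\widehat x)$. Thus $|(I-\widehat\Pi_\theta)x|\le|\widehat x-x|$, and so $\|(I-\widehat\Pi_\theta)\Pi_H\|_F^2\lesssim\Gamma\operatorname{rank}\Pi_H$.

The range of $Y$ is the direct sum of the vectors $\widehat x$ and the vectors in that range which vanish on $\mathcal N$. By (23), the two summands are orthogonal for the quadratic form of $M-\theta I$. The form equals $x^\top Hx$ on the first summand, and has at most $k-k_1$ positive directions on the second. Hence $\operatorname{rank}\widehat\Pi_\theta\le k-k_1+\operatorname{rank}\Pi_H$.

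Since $|\operatorname{rank}\Pi_H-k_1|\le\|\Pi_H-\Pi_1\|_F^2$, these two estimates, (20) and (21) yield
$$L\lesssim\sum_{i\le k}\beta/w_i+\|\Pi_H-\Pi_1\|_F^2. \tag{24}$$

Next we examine how $H$ depends on $O$. If the columns of $N$ form a basis of $\ker Z^\top$, then $S=N(N^\top D^{-1}RN)^{-1}N^\top$. Let $X$ be skew-symmetric and supported on the first $r$ coordinates. Along $O\mapsto e^{tX}O$ we have $\dot N=XN$, so
$$\dot S=J^\top XS-SXJ,\qquad J=I-D^{-1}RS. \tag{25}$$

For $x$ supported on $\mathcal N$, we have $JD^{-1/2}x=D^{-1/2}\widehat x$. The first $r$ coordinates of this vector have squared length at most $2|x|^2+\omega|\widehat x-x|^2$. For the first entry in the minimum defining $\omega$, this is immediate. For the second, write $\widehat x=Yb$. The first $r$ coordinates are then $OZ_1b$, and $|Y_2b|\le|\widehat x-x|$. By (23) and (25), it follows that $\|\dot H\|_F\le C\beta\|X\|_F$.

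Put $\tau=\beta^2/\ell$. From (9) and the Cauchy–Schwarz inequality, smooth functions of $H$ satisfy
$$\operatorname{Var}f(H)\le C\tau E\|\nabla f(H)\|_F^2,\qquad E(f_1f_2)\le C\,Ef_1\,Ef_2. \tag{26}$$
The second inequality holds for positive functions with $\|\nabla\log f_i\|_F\le4\pi/\sqrt\tau$.

Finally, multiplying $O$ on the left by a diagonal sign matrix in $SO(r)$ conjugates $H$ by the corresponding signs. Thus every spectral function of $H$ has a diagonal mean.

**(e)** *We choose a threshold $\theta$ that does not depend on $O$.*

Choose $I\subset\mathcal N$ to minimize
$$|I|+K\tau\sum_{i\in I_+}\sum_{j\in I_-}(\mu_i-\mu_j)^{-2},$$
where $I_+$ and $I_-$ consist of the indices in $\mathcal N\setminus I$ that are at most $k$ and greater than $k$, respectively. The minimum $\psi$ satisfies $\psi\le K\Psi(\tau)$.

If $I_+$ is empty, then $k_1\le\psi$, and (22) proves (19). If $I_-$ is empty, then $\operatorname{rank}\widehat\Pi_{1-\alpha}\le k+\psi$, and (20) and (21) with $\theta=1-\alpha$ prove (19).

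Otherwise, set
$$i_+=\max I_+,\qquad i_-=\min I_-,\qquad \bar\mu=\tfrac12(\mu_{i_+}+\mu_{i_-}),\qquad d_i=|\mu_i-\bar\mu|.$$
Adding $i_-$ to $I$ cannot lower the minimum, so $K\tau\sum_{i\in I_+}(\mu_i-\mu_{i_-})^{-2}\le\min(1,\psi)$. The same holds with the two sides exchanged. Therefore
$$K\tau\sum_{i\in I_+\cup I_-}d_i^{-2}\le8\min(1,\psi). \tag{27}$$

Consider the rectangle
$$|\theta-\bar\mu|\le\alpha/4,\qquad \eta_0:=\sqrt{K\tau(|I|+1)}\le\eta\le\eta_1:=\sqrt K\,\beta.$$
On it, $|\theta-1|\le3\alpha/4$. We take $\beta_0$ small enough that $\eta_1\le\alpha$. Define
$$G=(H-\mathrm i\eta I)^{-1},\qquad g_i=EG_{ii},\qquad \rho_i^2=E|Ge_i|^2,\qquad \chi=\tau\sum_{i\in\mathcal N}\rho_i^2.$$
These are continuous in $(\theta,\eta)$. We have $\operatorname{Im}g_i=\eta\rho_i^2>0$ and $\rho_i\le1/\eta$.

The gradient of $\log|Ge_i|^2$ has norm at most $2/\eta$. Hence (26) gives
$$\rho_i^2-|g_i|^2=\sum_l\operatorname{Var}G_{li}\le C\tau\sum_lE\big(|Ge_l|^2|Ge_i|^2\big)\le C\chi\rho_i^2.$$
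Call a point of the rectangle *good* if $\chi\le\kappa:=K^{-1/2}$. For large $K$, every good point satisfies
$$E|(G-g_iI)e_i|^2\le C\kappa|g_i|^2,\qquad \rho_i^2\le2|g_i|^2. \tag{28}$$

Let $\zeta=\theta+\mathrm i\eta$, $\Delta_i=w_i(\mu_i-\zeta)$ and $h_i=w_i/g_i$. On $\mathcal N$,
$$\widetilde G:=D^{-1/2}GD^{-1/2}=\big(\operatorname{diag}(\Delta_i)-S_{\mathcal N\mathcal N}\big)^{-1}.$$
For $X=e_ie_j^\top-e_je_i^\top$ with distinct $i,j\in\mathcal N$, formula (25) reduces to $\dot S=XS-SX$. The derivative of $\widetilde G_{ij}$ in this direction has mean zero by Haar invariance. Written out, this is
$$E(\widetilde G_{ii}-\widetilde G_{jj})=(\Delta_j-\Delta_i)E(\widetilde G_{ii}\widetilde G_{jj}+\widetilde G_{ij}^2).$$

At a good point, divide by $E\widetilde G_{ii}\,E\widetilde G_{jj}$ and use (28). The result is $h_i-h_j=(\Delta_i-\Delta_j)(1+O(\kappa))$. For $|\mu-1|\le\alpha$, the derivative of $\mu^\nu(\mu-\zeta)$ is within $0.05$ of $1$. Thus
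$$|h_i-h_j-(\mu_i-\mu_j)|\le\tfrac14|\mu_i-\mu_j|. \tag{29}$$

We also have $(\mu_i-\zeta)g_i-1=E(\Phi_{\mathcal N\mathcal N}G)_{ii}$. At a good point this gives $|1/g_i-(\mu_i-\zeta)|\le C\beta$. For small $\beta_0$, the function
$$t=\tfrac12\operatorname{Re}(h_{i_+}+h_{i_-})$$
therefore satisfies $|t-(\bar\mu-\theta)|\le\alpha/8$ at good points.

Suppose that $t=0$ at a good point. Average (29) over $j=i_+$ and $j=i_-$, and use (28), to get
$$\pm\operatorname{Re}(1/g_i)\ge d_i/2,\qquad \rho_i^2\le8/d_i^2\qquad(i\in I_\pm). \tag{30}$$
With (27), and $\rho_i\le1/\eta_0$ for $i\in I$, this improves the bound on $\chi$ to $65/K$. We take $K$ so large that $65/K<\kappa$.

Let $\widetilde t$ be the number nearest to $t$ in $[\bar\mu-\theta-\alpha/8,\ \bar\mu-\theta+\alpha/8]$. It is continuous on the rectangle and equals $t$ at good points. It is positive on the left side and negative on the right side. Its zero set therefore contains a connected set meeting both the top and the bottom.

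On this connected set, $\chi$ takes no value in $(65/K,\kappa]$. At the top, $\chi\le\tau\ell/\eta_1^2=1/K$. Hence the whole set is good. We fix one of its points with $\eta=\eta_0$. At that point, (28) and (30) hold.

**(f)** *We bound the mass that crosses the threshold.*

Put
$$\phi(\lambda)=\frac12-\frac1\pi\arctan\frac\lambda\eta,\qquad \langle\lambda\rangle=|\lambda-\mathrm i\eta|.$$
Then $\phi\ge1/2$ on $(-\infty,0]$, and $\eta/\langle\lambda\rangle=\sin\pi\phi(\lambda)\le\pi\phi(\lambda)$. The divided differences of $\phi$ satisfy
$$|\phi[\lambda,\lambda']|\le\frac{2\max\{\phi(\lambda),\phi(\lambda')\}}{\max\{\langle\lambda\rangle,\langle\lambda'\rangle\}}. \tag{31}$$
To check this, note that the triangle with vertices $\lambda,\lambda',\mathrm i\eta$ has angle $\pi|\phi(\lambda)-\phi(\lambda')|$ at $\mathrm i\eta$. If this angle is at least $\pi/2$, the opposite side is the longest one. Otherwise, the area formula gives $|\phi[\lambda,\lambda']|\le\eta/(2\langle\lambda\rangle\langle\lambda'\rangle)$. Either case implies (31).

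It follows that $|\phi^2[\lambda,\lambda']|\le4\pi\phi(\lambda)\phi(\lambda')/\eta$. Thus $\log|\phi(H)e_i|^2$ has gradient of norm at most $4\pi/\eta$, and the second inequality in (26) applies to $|\phi(H)e_i|^2$.

For $i\in I_+$, let $b_i=E|\phi(H)e_i|^2$. Let $(\lambda_a,x_a)$ be orthonormal eigenpairs of $H$. Since $E\phi(H)$ is diagonal, (26) gives
$$b_i\le\big(E\phi(H)_{ii}\big)^2+C\tau E\sum_{a,a'}x_a(i)^2\phi[\lambda_a,\lambda_{a'}]^2. \tag{32}$$
By (31), the double sum is at most
$$4|\phi(H)e_i|^2\|G\|_F^2+4\sum_{a'}\phi(\lambda_{a'})^2\min\{|Ge_i|^2,\langle\lambda_{a'}\rangle^{-2}\}.$$

Insert $1=\sum_lx_{a'}(l)^2$ in the last sum. An index $l\in I_+$ contributes at most $|Ge_i|^2|\phi(H)e_l|^2$. Any other index contributes at most $\min\{|Ge_i|^2,|Ge_l|^2\}$. By (26), the second term of (32) is therefore at most
$$C\chi b_i+C\tau\rho_i^2\sum_{l\in I_+}b_l+C\tau\sum_{l\in I\cup I_-}\min(\rho_i^2,\rho_l^2). \tag{33}$$

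For the first term of (32), we claim that
$$\big(E\phi(H)_{ii}\big)^2\le C\eta^2/d_i^2+C\kappa b_i. \tag{34}$$
This is trivial if $d_i\le4\eta$. Otherwise, (28) and (30) give $|\operatorname{Im}(1/g_i)|\le2\eta\le\operatorname{Re}(1/g_i)$.

Consider the probability measure $E\sum_ax_a(i)^2\delta_{\lambda_a}$. By (28) and Chebyshev's inequality, outside a set of measure $C\kappa$ we have $|(\lambda-\mathrm i\eta)^{-1}-g_i|\le|g_i|/10$. For such $\lambda$, $|\lambda-\mathrm i\eta-1/g_i|\le1/(9|g_i|)$. Hence $\lambda\ge d_i/4$ and $\phi(\lambda)\le2\eta/d_i$. The Cauchy–Schwarz inequality on the exceptional set now gives (34).

Sum (32)–(34) over $i\in I_+$. By (27), $\eta_0^2\sum_id_i^{-2}\le16\psi$. By (30), $\min(\rho_i^2,\rho_l^2)\le32(\mu_i-\mu_l)^{-2}$ for $l\in I_-$. The indices $l\in I$ contribute at most $C\chi|I|$. Thus
$$\sum_{i\in I_+}b_i\le C\psi+C\kappa\sum_{i\in I_+}b_i.$$
For large $K$, this gives $\sum_{i\in I_+}b_i\lesssim\psi$. The same argument applies to $\phi(-H)$ and $I_-$. Therefore
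$$E\|\Pi_H-\Pi_1\|_F^2\le|I|+4\sum_{i\in I_+}E|\phi(H)e_i|^2+4\sum_{j\in I_-}E|\phi(-H)e_j|^2\lesssim\psi.$$
With (24) and $\psi\le K\Psi(\tau)$, this proves (19) and the theorem. ∎

When the error is small, the minima in (3) and (4) can be dropped. Define
$$\mathcal R_0(s)=\gamma(s)\sum_{i\le k}\sigma_i^{-4q-2}+\frac{\gamma(s)^2}{s\,\sigma_k^{8q}}\sum_{\substack{i,j\in\mathcal J\\ i\le k<j}}\frac1{(\sigma_i^2-\sigma_j^2)^2}.$$

**Corollary 2.2.** *Fix $q$, assume $\sigma_k>\sigma_{k+1}$, and consider integers $\ell,s\ge\max(k,64)$.*

*(i) There is $\epsilon_0>0$, depending only on $q$, such that the following holds for $0<\epsilon\le\epsilon_0$. The smallest $\ell$ with $EL\le\epsilon$ and the smallest $s$ with $\mathcal R_0(s)\le\epsilon$ agree up to a factor depending only on $q$.*

*(ii) Along a sequence of problems with $\gamma(\ell/2)\le K\gamma(4\ell)$ for a fixed $K$, we have $EL\asymp\mathcal R(\ell)$. In particular, $EL\to0$ if and only if $\mathcal R_0(\ell)\to0$.*

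**Proof.** We always have $\mathcal R\le\mathcal R_0$, with equality when $\mathcal R<1$. Also, $\mathcal R_0(ts)\le\mathcal R_0(s)/t$ for $t\ge1$. Choose an integer $t\ge\max(1,C,1/c)$, with $c,C$ as in (6), and put $\epsilon_0=1/(2t)$.

If $EL\le\epsilon$, then $\mathcal R_0(4\ell)\le t\epsilon$, and so $\mathcal R_0(4t\ell)\le\epsilon$. Conversely, if $\mathcal R_0(s)\le\epsilon$, then $\ell=2ts$ gives $EL\le\epsilon$. This proves (i). Part (ii) follows from (6) and the scaling inequality for $\Psi$. ∎

## 3. Three examples

### 3.1. The gap determines the sketch size

Let $\sigma_1^2=\cdots=\sigma_k^2=1$ and $\sigma_{k+1}^2=\cdots=\sigma_{2k}^2=1-\delta$, with $0<\delta\le1/2$. Let the remaining $m-2k$ singular values equal $\sigma\in(0,1/2)$, and put $T=m\sigma^{4q+2}$. Suppose that $\max(64,4k,T)\le\ell\le m/8$.

Then $\gamma(s)\asymp T/\ell$ for $\ell/2\le s\le4\ell$, and $\Psi(\tau)=\min(k,k^2\tau/\delta^2)$. Theorem 2.1 gives
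$$EL\asymp\frac{kT}\ell+\min\Big\{k,\frac{k^2T^2}{\ell^3\delta^2}\Big\}.$$
In this range, the output is consistent exactly when
$$\ell\gg kT+(kT/\delta)^{2/3}.$$

By (17) and (18), the range of $Q$ already captures $U_k$ when $\ell\gg kT$. For $kT\ll\ell\lesssim(kT/\delta)^{2/3}$, the first stage is therefore consistent and the output is not.

For $k=1$, an estimate based only on the size $T/\ell$ of the perturbation would have $\ell^2$ in place of $\ell^3$. The extra factor arises because most of the perturbation shifts the two eigenvalues together.

### 3.2. The gap has no effect on the order of the error

Let $\sigma_j=j^{-a}$ for $j\le m$, with $b=(4q+2)a>1$, and let $\max(k,64)\le\ell\le m/8$. Put $\varepsilon=(k/\ell)^b$. In this example, constants may also depend on $a$.

The first term of $\mathcal R(\ell)$ has order $k\varepsilon$. On $\mathcal J$, we have $|\sigma_i^2-\sigma_j^2|/\sigma_k^2\asymp|i-j|/k$. In (4), remove up to $\lfloor k\varepsilon\rfloor$ indices on each side of $k$, starting with the nearest. This gives
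$$\Psi(\varepsilon^2/\ell)\lesssim k\varepsilon+\frac{k^2\varepsilon^2}\ell\log(2/\varepsilon)\lesssim k\varepsilon.$$
By Corollary 2.2(ii),
$$EL\asymp k(k/\ell)^{(4q+2)a}.$$
Although the relative gap has order $1/k$, truncation costs only a constant factor over the error of the untruncated range.

### 3.3. The ordering of the mean does not survive truncation

Sign changes of the rows of $Z$ show that $E(\widehat U_k\widehat U_k^\top)=U\Lambda U^\top$ with $\Lambda$ diagonal. However, the ordering proved by Chen, Huang and Wang (2020) for $QQ^\top$ can fail.

**Proposition 3.1.** *For every $q$ and all sufficiently large $k$, there is a matrix with distinct singular values such that, for $\ell=4k$, more than $k$ diagonal entries of $\Lambda$ exceed $\Lambda_{kk}$.*

**Proof.** Take $m=8\ell$. First let $\mu_j=4$ for $j<k$, $\mu_j=1$ for $k\le j\le2k$, and $\mu_j=t<1/4$ otherwise. Put $w=t^\nu$.

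Almost surely, the first $2k$ Ritz values exceed $t$, and they are simple by the argument in part (b). By symmetry, $\Lambda$ takes constant values $p_1,p_2,p_3$ on the three groups. The estimates (11), (17) and (18) did not use $\sigma_k>\sigma_{k+1}$. They give $1-p_1\ge cw$ and $E\Gamma^2\le Cw^2$.

Suppose $\Gamma\le1/2$. For a unit vector $x$ supported on the first group, $(Px)^\top M(Px)\ge4|Px|^4\ge2|Px|^2>0$. Hence $\theta_{k-1}\ge2$.

For $a<k$, the residual $(M-\theta_aI)u_a=P^\perp(M-tI)u_a$ has squared length at most $16\Gamma$, by (18) and $(M-tI)^2\preceq16D$. By (18) again, its squared mass on the second group is at most $16\Gamma^2$. Since $\theta_a\ge2$, the same bound holds for the squared mass of $u_a$ on that group. When $\Gamma>1/2$, this last bound is trivial. Thus
$$(k+1)p_2\le1+C(k-1)w^2.$$
Because $\operatorname{tr}\Lambda=k$,
$$30k\,p_3=1+(k-1)(1-p_1)-(k+1)p_2\ge(k-1)(cw-Cw^2).$$

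Choose $w$ small and then $k$ large. This gives $p_3>p_2$. By dominated convergence, the strict inequalities persist under a small perturbation that makes the singular values distinct. ∎

For this matrix, the leading $k$-dimensional eigenspace of the mean projector is orthogonal to the $k$th left singular vector. Averaging independent truncated outputs therefore does not recover $U_k$.

## 4. Discussion and conclusion

Theorem 2.1 bounds the mean squared error of the left singular subspace returned by the Gaussian rSVD from both sides. It applies whenever $\sigma_k>\sigma_{k+1}$ and $\ell\ge\max(k,64)$, and it requires no lower bound on the gap. Proposition 3.1 shows that, when sketches are averaged as in Chen et al. (2016), it matters that the averaging precede the truncation.

The two sides of (6) use sketch sizes that differ by a constant factor. This suffices to determine the order of the required sketch size for small target errors. It also determines the order of the error under the tail condition in Corollary 2.2(ii). For geometrically decaying singular values, the two bounds at a given $\ell$ can be far apart, and we have not determined the order of the error there.

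The constants and their dependence on $q$ have not been optimized. Right singular vectors and non-Gaussian test matrices are not covered.

## References

Chen, T.-L., Chang, D.D., Huang, S.-Y., Chen, H., Lin, C., Wang, W., 2016. Integrating multiple random sketches for singular value decomposition. arXiv:1608.08285.

Chen, T.-L., Huang, S.-Y., Wang, W., 2020. A consistency theorem for randomized singular value decomposition. arXiv:2001.11874.

Dong, Y., Martinsson, P.-G., Nakatsukasa, Y., 2024. Efficient bounds and estimates for canonical angles in randomized subspace approximations. SIAM J. Matrix Anal. Appl. 45.

Epperly, E.N., Webber, R.J., 2026. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

Halko, N., Martinsson, P.-G., Tropp, J.A., 2011. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 53, 217–288.

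Kargin, V., 2015. Subordination for the sum of two random matrices. Ann. Probab. 43, 2119–2150.

Meckes, E.S., 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.

Nakatsukasa, Y., 2020. Sharp error bounds for Ritz vectors and approximate singular vectors. Math. Comp. 89, 1843–1866.

Pastur, L., Vasilchuk, V., 2000. On the law of addition of random matrices. Comm. Math. Phys. 214, 249–286.

Rokhlin, V., Szlam, A., Tygert, M., 2009. A randomized algorithm for principal component analysis. SIAM J. Matrix Anal. Appl. 31, 1100–1124.

Romanov, E., 2023. On the noise sensitivity of the randomized SVD. arXiv:2305.17435.

Saibaba, A.K., 2019. Randomized subspace iteration: analysis of canonical angles and unitarily invariant norms. SIAM J. Matrix Anal. Appl. 40, 23–48.

Wahl, M., 2021. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

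Wang, C., Townsend, A., 2026. Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191.

Zhang, Y., Tang, M., 2022. Perturbation analysis of randomized SVD and its applications to statistics. arXiv:2203.10262.
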